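# Filtering with Correlated Filters and Noisy Humans: A Sharp Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We want to decide whether an item satisfies all of $k$ filters by asking humans who make mistakes, at minimum expected cost and with expected error at most $\tau$. The CrowdScreen algorithm does this for independent filters in time exponential in $k$, and leaves correlated filters open. We determine the approximability of the problem for arbitrarily correlated filters with a known joint distribution. We assume that the filters share fixed, positive false positive and false negative rates, and that no cap on the number of questions is prescribed. There is an explicit constant $\rho$, depending only on the two rates, such that ratio $\rho+\varepsilon$ is achievable in polynomial time without exceeding $\tau$, while ratio $\rho-\varepsilon$ is NP-hard. If both rates equal $p$, then $\rho=\frac{1-p}{1-2p}\ln\frac{1-p}{p}$. Up to an additive constant, the guarantee is attained by a coin toss between two fixed lists of $O(k\log(k/\tau))$ filters.

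## 1. INTRODUCTION

Suppose that a crowd must screen apartment listings. A listing is accepted if its photographs are sharp, show the advertised rooms, carry no watermark, and so on. Each property is a *filter*, and each question about a filter costs money and may be answered incorrectly. Which filter should we ask about next, and when should we stop?

Parameswaran et al. [15] formalized this task in CrowdScreen. They solved the single-filter problem with a linear program and extended it to $k$ independent filters. With at most $m$ questions per item, the resulting strategy is a table on a grid with about $m^{2k}$ points. They asked whether nearly optimal strategies have smaller representations, and left correlated filters for future work.

Correlations are hard to avoid, since a listing with one defect often has others. They also appear to rule out good algorithms. If answers are exact and no error is allowed, accepting an item requires checking a set of filters that meets every possible pattern of defects. This is set cover, which has no constant-factor approximation unless P = NP [2]. With mistakes, a strategy must in addition revise its beliefs about all filters after every answer.

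We show that mistakes make the problem *easier* to approximate, and we determine by how much. When all filters share the same positive error rates, the best ratio achievable in polynomial time is a constant $\rho$. It does not depend on the number of filters, their correlations, or the error threshold. If every answer is wrong with probability $p$, its value is as follows.

| $p$ | 0.05 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|
| $\rho$ | 3.11 | 2.47 | 1.85 | 1.48 | 1.22 |

The paper makes these contributions:

- We define *list strategies*, which examine filters in a fixed order, and construct them by convex programming (Section 3).
- We prove that this convex program accounts for every adaptive strategy, with no multiplicative loss in error (Section 4).
- We obtain a polynomial-time $(\rho+\varepsilon)$-approximation that meets the error threshold. The guarantee holds against strategies with any cap $m$, although our strategy may exceed that cap (Section 5).
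- We prove that ratio $\rho-\varepsilon$ is NP-hard, as is deciding whether a prescribed cap can be met (Section 6).
- We obtain a constant ratio for unequal error rates that are bounded away from $0$ and $1/2$ (Section 7).

Section 8 discusses earlier work and the ideas that we borrow from it.

## 2. PRELIMINARIES

### 2.1 Formal Definitions

An item violates an unknown set $B\subseteq\{1,\dots,k\}$ of filters, drawn from a known prior $\pi$. The correct decision is Pass if $B=\emptyset$, and Fail otherwise. We write $s=\pi(\emptyset)$.

The prior may be given as a table of sets with rational probabilities. Our algorithms only need to evaluate
$$g(z)=\sum_B\pi(B)\prod_{i\in B}z_i$$
at rational points in polynomial time. They therefore also apply to mixtures of independent priors and to Bayesian networks of bounded treewidth.

A question names one filter. A violated filter receives YES with probability $e_0$, and a satisfied filter receives NO with probability $e_1$. Answers are independent given $B$. Until Section 7, the rates are fixed rational numbers, common to all filters, with $e_0,e_1>0$ and $e_0+e_1<1$.

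A *strategy* asks questions adaptively, may toss coins, and outputs Pass or Fail. Its number of questions $T$ must be bounded, but the bound may depend on the strategy. Let $P_B$ be the law of a run given $B$, and let $Q=P_\emptyset$.

The *factor* $Z$ of an answer is $(1-e_0)/e_1$ for NO and $e_0/(1-e_1)$ for YES. Under $Q$, factors are independent and have mean one. Put
$$D_0=\mathbb E_Q[-\ln Z],\qquad D_1=\mathbb E_Q[Z\ln Z],\qquad \Delta=\max|\ln Z|.$$
Thus $\ln Z$ has mean $-D_0<0$ on a satisfied filter and mean $D_1>0$ on a violated one.

Let $y^B_t$ be the sum of $\ln Z$ over those of the first $t$ questions that concern filters in $B$. It stays constant after time $T$. For every event $G$ determined by time $t$,
$$P_B(G)=\mathbb E_Q[\exp(y_t^B);\,G].\tag{1}$$

### 2.2 Metrics

The *cost* of a strategy is $C=\sum_B\pi(B)\,\mathbb E_BT$. Its *error* is $E=s\delta+\mu$, where
$$\delta=Q(\text{Fail}),\qquad \mu=\sum_{B\ne\emptyset}\pi(B)P_B(\text{Pass}).$$

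### 2.3 The Problem

**PROBLEM 1 (CORRELATED FILTERS).** *Given $\pi$ and a rational $\tau$, find a strategy of least cost subject to $E\le\tau$.*

Let OPT be the infimum of these costs. We assume $0<\tau<\min(s,1-s)$, since larger thresholds require no questions.

To define $\rho$, ask repeatedly about one satisfied filter. Let $W_t$ be the product of the first $t$ factors, and let $\eta$ be the first $t\ge1$ with $W_t\le1$. Set
$$a=\mathbb E_Q[1-W_\eta],\qquad b=\mathbb E_Q\,\eta,\qquad \rho=\frac{bD_0}{a}.$$
We have $0<a<1$. Wald's identity gives $bD_0=\mathbb E_Q[-\ln W_\eta]>a$, so $\rho>1$. If $e_0=e_1=p$, then $a=1-2p$, $b=\frac{1-p}{1-2p}$ and $D_0=(1-2p)\ln\frac{1-p}p$. This gives the formula in the abstract.

**THEOREM 2.1 (APPROXIMATION).** *Fix common rates $e_0,e_1$ as above and $\varepsilon>0$. For every prior, deterministic polynomial-time algorithms find strategies with $E\le\tau$ of the following two kinds.*

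*(a) A coin toss between two list strategies of length $O(k\log(k/\tau))$, with $C\le(\rho+\varepsilon)\mathrm{OPT}+O(1)$.*

*(b) A strategy with $C\le(\rho+\varepsilon)\mathrm{OPT}$.*

*The hidden constants depend only on $e_0,e_1,\varepsilon$. In (b), so does the degree of the polynomial.*

**THEOREM 2.2 (HARDNESS).** *Fix common rates $e_0,e_1$ as above and $0<\varepsilon<\rho-1$. Given a table $\pi$, a threshold $\tau$ and an integer $m\ge1$, it is NP-hard to distinguish the following cases.*

*(i) Some strategy has $E\le\tau$ and never asks more than $m$ questions.*

*(ii) $\mathrm{OPT}\ge(\rho-\varepsilon)m$.*

## 3. LIST STRATEGIES

Throughout Sections 3–5, fix $\varepsilon\in(0,1]$ and rational numbers
$$\alpha\in\Big[\frac a{1+\varepsilon},\,a\Big),\qquad r\in\big[(1+\varepsilon)^5\rho,\ (1+\varepsilon)^6\rho\big].$$
The letter $c$ denotes constants that depend only on these fixed choices and on the rates. Its value may change between occurrences.

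We also take a rational price $\lambda\ge0$ for errors. Our aim is a strategy whose $C/r+\lambda E$ is at most the $C+\lambda E$ of any competitor. Since error has the same price on both sides, we will later be able to meet $\tau$ exactly.

### 3.1 Probes

A *probe of level $\ell$* asks about one filter repeatedly and keeps the product $W$ of its own factors. It *clears* as soon as $W\le1$. It raises an *alarm* if $W\ge2^\ell$, or if $\ell^2$ questions have not cleared it.

Let $\kappa_\ell$ be the probability of clearing a satisfied filter. The maximal inequality for nonnegative martingales and Markov's inequality give
$$1-\kappa_\ell\le2^{-\ell}+(\mathbb E_Q\sqrt Z)^{\ell^2},$$
and $\mathbb E_Q\sqrt Z<1$. By (1), a violated filter is cleared with probability at most $\mathbb E_QW_\eta=1-a$. Fix an integer $\ell_0$ such that $2^{2-\ell_0}\le\varepsilon/2$ and, for all $\ell\ge\ell_0$,
$$1-\kappa_\ell\le2^{1-\ell},\qquad 1-a\le\kappa_\ell(1-\alpha).\tag{2}$$

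A *list strategy* consists of a level $\ell$ and filters $i_1,\dots,i_N$, with repetitions allowed. At stage $j$ it probes $i_j$ at level $\ell_j=\ell+\lceil2\log_2j\rceil$. It outputs Fail at the first alarm, and Pass if all probes clear. We also count immediate Fail as a list strategy.

A satisfying item passes with probability $\kappa=\prod_{j\le N}\kappa_{\ell_j}$, which depends only on $\ell$ and $N$. By (2),
$$1-\kappa\le2^{1-\ell}\sum_j j^{-2}\le2^{2-\ell}.\tag{3}$$

### 3.2 Scores and Schedules

We use only levels with $\ell_0\le\ell\le\ell_0+\lceil\log_2(1+\lambda)\rceil$. Put
$$h=\min\Big\{\lambda,\ \frac{\ell\ln2}{rD_1}\Big\}.$$
Because $\ell$ grows at most logarithmically with $\lambda$, we have $\ell\ln2/(rD_1)\le h+c$.

For $z\in\mathbb R_{\ge0}^k$, write $z(B)=\sum_{i\in B}z_i$ and $|z|=\sum_iz_i$. Define
$$F(z)=\sum_{B\ne\emptyset}\pi(B)\exp(-z(B)),\qquad M(z)=s+F(z)\le1.$$
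For a coordinatewise nondecreasing sequence $x=(x_0,\dots,x_N)$ with $x_0=0$, let $U(x)=\sum_{j<N}M(x_j)$. Its *score* is
$$J(\ell,x)=\frac{(1+\varepsilon)b}{r}\,U(x)+h(1-s)+\kappa(\lambda-h)F(x_N)+\lambda(1-\kappa)s.\tag{4}$$

We identify a list with the sequence whose $j$th increment equals $-\ln(1-\alpha)$ in coordinate $i_j$ and zero elsewhere.

**LEMMA 3.1 (SCORE OF A LIST).** *A list $x$ of level $\ell$ satisfies $C/r+\lambda E\le J(\ell,x)+c$.*

**PROOF.** By (2), the first $j$ probes all clear with $P_B$-probability at most $\kappa_{\ell_1}\cdots\kappa_{\ell_j}\exp(-x_j(B))$. Hence $\mu\le\kappa F(x_N)$, and the number $I$ of probes started has mean at most $U(x)$. Probes of satisfied filters cost at most $b\,\mathbb EI$ in total.

Suppose that probe $j$ is started on a violated filter. By Wald's identity, its expected length is $\mathbb E[\ln W]/D_1$, where $W$ is its final product. We have $\ln W\le0$ if it clears, and $\ln W\le\ell_j\ln2+\Delta$ otherwise. Only the last probe started can raise an alarm. Probes of violated filters therefore cost at most
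$$\frac{\ell\ln2}{D_1}(1-s-\mu)+\frac{2\,\mathbb E\ln\max(I,1)}{D_1}+c.$$
The middle term is at most $\varepsilon b\,\mathbb EI+c$. Thus
$$C/r+\lambda E\le\frac{(1+\varepsilon)b}rU(x)+h(1-s)+(\lambda-h)\mu+\lambda(1-\kappa)s+c.$$
Now use $\lambda\ge h$ and the bound on $\mu$. □

A *schedule* is a nondecreasing sequence with $x_0=0$ and $|x_j-x_{j-1}|=\alpha$ for all $j$. For fixed $\ell$ and $N$, minimizing $J$ over schedules is a convex program on a product of simplices.

**LEMMA 3.2 (ROUNDING).** *For every schedule there is a list of the same length and no larger score.*

**PROOF.** Take an increment $d$ with $|d|=\alpha$. Choose filter $i$ with probability $d_i/\alpha$, and let $d'$ be the corresponding list increment. For every $B$,
$$\mathbb E\exp(-d'(B))=1-d(B)\le\exp(-d(B)).$$
With the other increments fixed, $J$ is a constant plus a nonnegative combination of the numbers $\exp(-d(B))$. So for some $i$, replacing $d$ by $d'$ does not increase $J$. Replace the increments one at a time. □

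## 4. ADAPTIVE STRATEGIES

We now show that every adaptive strategy yields a schedule of small score, unless immediate Fail is already good enough. Fix a deterministic strategy, with metrics $C,E,\delta,\mu$, and put
$$\vartheta=\max\{\delta,\ 1/(1+\lambda)\}.$$

### 4.1 Search and Confirmation

A list pays both to find a violation and to confirm it. To obtain the sharp ratio, we must charge these expenses to disjoint parts of $C$.

Let $f(y)=\exp(y)$ for $y\le0$, and $f(y)=1+y$ for $y\ge0$. This function is positive, increasing, convex, and at most $\exp(y)$. Define the *search cost* and the *confirmation cost* by
$$C_1=\sum_B\pi(B)\sum_{t\ge0}\mathbb E_Q[f(y^B_t);\,T>t],\qquad C_2=\frac{(1-s-\mu)\ln(1/\vartheta)}{(1+\varepsilon)D_1}.$$

**LEMMA 4.1 (COST SPLITTING).** $C_1+C_2\le C+c$.

**PROOF.** Fix $B$ and write $y_t=y_t^B$. By (1),
$$\mathbb E_BT=\sum_t\mathbb E_Q[f(y_t);T>t]+\sum_t\mathbb E_B[1-f(y_t)\exp(-y_t);\,T>t].\tag{5}$$
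The weight $1-f(y)\exp(-y)$ is nonnegative. It is at least $1/(1+\varepsilon)$ for $y\ge y^*$, where $y^*>0$ is a constant. Let $H$ count the times $t<T$ with $y_t\ge y^*$. The second sum in (5) is at least $\mathbb E_BH/(1+\varepsilon)$.

Put $v_t=y_t-y^*-\Delta$. Let $\Psi(v)=v-1+\exp(-v)$ for $v\ge0$, and $\Psi(v)=0$ otherwise. Then $\Psi(v_0)=0$, and a step not counted by $H$ leaves $\Psi(v_t)$ at zero.

Any other step increases $\Psi(v_t)$ by at most $D_1$ in conditional expectation. To see this, write
$$\Psi(v)=v-1+\exp(-v)-\chi(\exp(-v)),$$
where $\chi(w)=w-1-\ln w$ for $w\ge1$ and $\chi(w)=0$ otherwise. The function $\chi$ is convex, $\exp(-v_t)$ is a $P_B$-martingale, and $v_t$ has drift at most $D_1$.

Since $\Psi(v)\ge\max(0,v-1)$, it follows that
$$D_1\mathbb E_BH\ge\mathbb E_B\Psi(v_T)\ge\mathbb E_B[y_T;\text{Fail}]-c.$$
The inequality $v\ge-\exp(-v)$ and (1) give
$$\mathbb E_B[y_T-\ln(1/\vartheta);\text{Fail}]\ge-\frac{\mathbb E_B[\exp(-y_T);\text{Fail}]}{\vartheta}=-\frac\delta\vartheta\ge-1.$$
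Hence $D_1\mathbb E_BH\ge P_B(\text{Fail})\ln(1/\vartheta)-c$. Average (5) over $B$, noting that $\sum_{B\ne\emptyset}\pi(B)P_B(\text{Fail})=1-s-\mu$. □

### 4.2 The Averaging Principle

We obtain schedules by averaging the evidence collected in runs that end in Pass. Runs of very different lengths must be averaged separately. Conditioning on the length biases the answers, but the bias is controlled by the entropy of the length, which is small.

Let $\Gamma=2\lceil\log_2(k(2+\lambda))\rceil$. Then $k\Gamma\exp(-\Gamma)\le1$ and $\exp(-\Gamma)\le1/(1+\lambda)$.

**LEMMA 4.2 (AVERAGING PRINCIPLE).** *Suppose that $E\le s$. There are weights $q_n>0$ with sum $1-\delta$, and schedules $x^n$ of lengths $N_n\le\lceil k\Gamma/\alpha\rceil$, such that*
$$\sum_nq_nF(x^n_{N_n})\le\mu+\frac1{1+\lambda},\tag{6}$$
$$\alpha\sum_nq_nU(x^n)\le(1+\varepsilon)D_0C_1+\varepsilon D_0C+c.\tag{7}$$

**PROOF.** **Step 1: Grouping runs.** Let $t_0=\lceil1/s\rceil$. For $n\ge0$, let $G_n$ be the event that the output is Pass and $\lceil T/t_0\rceil=n$. Put $q_n=Q(G_n)$, discard events of probability zero, and let $Q_n=Q(\cdot\mid G_n)$. We have
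$$\sum_nnq_n\le1+s\,\mathbb E_QT\le1+C.$$
For every $\gamma>0$, the inequality $q\ln(1/q)\le\gamma nq+\exp(-\gamma n)$ then gives
$$\sum_nq_n\ln(1/q_n)\le\gamma(1+C)+\frac1{1-\exp(-\gamma)}.\tag{8}$$

**Step 2: Averaging evidence.** Fix $n$. For $1\le t\le nt_0$, define $d_t\in\mathbb R^k_{\ge0}$ by
$$d_{t,i}=\max\big\{0,\ \mathbb E_{Q_n}[-\ln Z_t;\ t\le T\text{ and question }t\text{ concerns }i]\big\},$$
where $Z_t$ is the $t$th factor. Let $X_t^n=d_1+\dots+d_t$. Then $\mathbb E_{Q_n}y^B_t\ge-X^n_t(B)$, so Jensen's inequality gives
$$\exp(-X^n_t(B))\le\mathbb E_{Q_n}f(y_t^B)\le\mathbb E_{Q_n}\exp(y_t^B).\tag{9}$$
Taking $t=nt_0$ and using (1), we get
$$\sum_nq_nF(X^n_{nt_0})\le\mu.\tag{10}$$

Next, sum (9) over $t<nt_0$, $B$ and $n$, with weights $q_n\pi(B)$. Times $t<T$ contribute at most $C_1$. Each run has at most $t_0$ further times, and by (1) these contribute at most $t_0\Pr(\text{Pass})$. Since $\Pr(\text{Pass})\le s+\mu\le2s$,
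$$\sum_nq_n\sum_{t<nt_0}M(X_t^n)\le C_1+4.\tag{11}$$

**Step 3: Bounding the bias.** Consider a history after which the strategy asks another question. Let $K$ be the Kullback–Leibler divergence of the next answer's conditional law under $Q_n$ from its law under $Q$. By Pinsker's inequality, the conditional mean of $-\ln Z$ under $Q_n$ is at most
$$D_0+\Delta\sqrt{2K}\le(1+\varepsilon)D_0+cK.$$
This bound is nonnegative, and the history determines which filter is asked about. Therefore
$$|d_t|\le(1+\varepsilon)D_0+cK_t,\tag{12}$$
where $K_t$ is the $Q_n$-mean of $K$ at step $t$, with $K=0$ after termination. The chain rule gives $\sum_tK_t=\mathrm{KL}(Q_n\|Q)=\ln(1/q_n)$.

**Step 4: Forming schedules.** Truncate every coordinate of every $X_t^n$ at $\Gamma$. This does not enlarge any increment, and it raises $F$ and $M$ by at most $\exp(-\Gamma)$. Join consecutive truncated points by segments. The resulting monotone path has $\ell_1$-length at most $k\Gamma$. The integral of $M$ along it, with respect to that length, is at most
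$$\sum_t|d_t|M(X^n_{t-1})+1\le(1+\varepsilon)D_0\sum_{t<nt_0}M(X_t^n)+c\ln(1/q_n)+1,$$
by (12) and $M\le1$.

Extend the path in its first coordinate by less than $\alpha$, so that its length is a multiple of $\alpha$. Let $x_j^n$ be its point at length $j\alpha$. Now (6) follows from (10).

Since $M$ is nonincreasing along the path, $\alpha U(x^n)$ is at most $\alpha$ plus the integral above. Sum with weights $q_n$, apply (11), and apply (8) with a sufficiently small constant $\gamma$. This proves (7). □

### 4.3 Finding a Good List

**THEOREM 4.3 (LIST GUARANTEE).** *Given $\lambda$ and a prior with $s>0$, we can find in polynomial time a list strategy, of length at most $\lceil k\Gamma/\alpha\rceil$, whose cost $C'$ and error $E'$ satisfy*
$$C'/r+\lambda E'\le C+\lambda E+c$$
*for the cost $C$ and error $E$ of every strategy.*

**PROOF.** Let $J^*$ be the minimum of $\lambda s$ and all scores of schedules with allowed levels and lengths. There are polynomially many pairs $(\ell,N)$. For each pair, compute $\kappa$ by dynamic programming over the YES and NO counts of a probe. Solve the convex program within additive error $1$ by the ellipsoid method [9]. Round as in Lemma 3.2, trying every filter at each step and evaluating scores precisely enough to lose at most $1$ overall. These computations need only values of $g$ and polynomially many bits of precision.

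Take the list of least score, or immediate Fail if $\lambda s$ is smaller. By Lemma 3.1, $C'/r+\lambda E'\le J^*+c$.

It remains to prove $J^*\le C+\lambda E+c$. We may assume that the competitor is deterministic, since $C+\lambda E$ is linear under mixtures. We may also assume $E\le s$, since $J^*\le\lambda s$.

Take the schedules of Lemma 4.2 with level $\ell=\ell_0+\lceil\log_2(1/\vartheta)\rceil$. Let $\kappa^{(n)}$ be the value of $\kappa$ for $x^n$, and set $w_n=q_n/\kappa^{(n)}$. By (3), $1/\kappa^{(n)}\le1+\varepsilon\vartheta$. Hence
$$w_n\le(1+\varepsilon)q_n,\qquad\sum_nw_n\le(1-\delta)(1+\vartheta)\le1+\frac1{1+\lambda}.$$
Since $-\lambda\le J^*-\lambda s\le0$, it follows that
$$J^*-\lambda s\le1+\sum_nw_n\big(J(\ell,x^n)-\lambda s\big).$$
Substitute (4), and use (6), $0\le h\le\lambda$ and $E=s\delta+\mu$. We obtain
$$J^*\le\frac{(1+\varepsilon)^2b}r\sum_nq_nU(x^n)+h(1-s-\mu)+\lambda E+3.$$
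By (7) and the choices of $\alpha$ and $\ell$,
$$J^*\le\frac{(1+\varepsilon)^3\rho}{r}\big((1+\varepsilon)C_1+\varepsilon C\big)+\frac{1+\varepsilon}rC_2+\lambda E+c.\tag{13}$$
By Lemma 4.1 and $\rho\ge1$, the first two terms total at most $(1+\varepsilon)^3(1+2\varepsilon)(\rho/r)C+c$. This is at most $C+c$. □

## 5. THE ALGORITHMS

The cost and error of a list can be computed exactly from $g$. Indeed, the probability of clearing a prefix is a constant times a product over the filters in $B$. Setting $z_i=0$ isolates the sets that do not contain the next filter $i$. Conditioning on answers only rescales $g$ and its arguments, so Theorem 4.3 also applies to posteriors.

We remove the additive constant by optimizing the first few questions exhaustively.

**LEMMA 5.1 (LOOKAHEAD).** *In polynomial time we can find a strategy with $C'/r+\lambda E'\le C+\lambda E$ for every competitor.*

**PROOF.** Let $c$ be the constant of Theorem 4.3, and put $K=\lceil c/(1-1/r)\rceil$. For each of the $(2k)^K$ histories of length $K$, compute a list for its posterior. Consider strategies that either stop within $K$ questions or continue with the list computed for their history. Backward induction finds the one that minimizes $C'/r+\lambda E'$.

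One candidate imitates a given deterministic competitor, and switches to the list if the competitor wants question $K+1$. Its value is at most
$$C+\lambda E-(1-1/r)\,\mathbb E\min(T,K)+c\Pr(T>K)\le C+\lambda E.\qquad\square$$

**PROOF OF THEOREM 2.1.** Use Theorem 4.3 for part (a), and Lemma 5.1, with $c=0$, for part (b). For each $\lambda$ we obtain a strategy with
$$C_\lambda/r+\lambda E_\lambda\le\mathrm{OPT}+\lambda\tau+c.\tag{14}$$
At $\lambda=0$ we use immediate Fail, whose error exceeds $\tau$.

Testing each filter separately achieves error $\tau/2$ with $m_0=O(k\log(k/\tau))$ questions. Comparison with that strategy shows that $E_\lambda\le\tau$ at $\lambda=2(m_0+c)/\tau$.

Bisect between these two prices, maintaining $\lambda_1<\lambda_2$ with $E_{\lambda_1}>\tau\ge E_{\lambda_2}$. Mix the two final strategies so that the error equals $\tau$. Averaging (14) gives
$$C/r\le\mathrm{OPT}+c+(\lambda_2-\lambda_1).$$

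A feasible strategy asks a question with probability at least $1-\tau/\min(s,1-s)$, so this number is a lower bound on OPT. Polynomially many bisections therefore ensure $\lambda_2-\lambda_1\le\varepsilon\,\mathrm{OPT}$. All prices used have $\Gamma=O(\log(k/\tau))$, which bounds the lengths of the lists. Rescaling $\varepsilon$ completes the proof. □

## 6. HARDNESS

A satisfied filter yields evidence at rate $D_0$ per question, while our rounding guarantees only the rate $a/b$. We first show that $a/b$ is the best possible rate against rare, independent violations. We then show that it is hard to distinguish such violations from ones that allow rate $D_0$.

### 6.1 Rare Violations

**LEMMA 6.1 (RATE LIMIT).** *For every $\zeta\in(0,1)$, the following holds for all sufficiently large integers $d$. Run any strategy under $Q$, and mark some questions, each before its answer is seen. Let $N$ be the number marked and $\Lambda$ the product of their factors. Then*
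$$\mathbb E_Q\Big[-\ln\Big(1+\frac{\Lambda-1}d\Big)\Big]\le\frac{a/b+\zeta}{d}\,\mathbb E_QN.$$

**PROOF.** All expectations are under $Q$. Let $Y_j$ be a product of $j$ independent copies of $W_\eta$, with $Y_0=1$. Define
$$\Phi(w)=a\sum_{j\ge0}\mathbb E\max(0,wY_j-1).$$
The sum converges because $\mathbb EY_j=(1-a)^j$. The function $\Phi$ is nondecreasing and vanishes for $w\le1$.

Let $\eta_w$ be the first $t\ge0$ with $wW_t\le1$. Up to this time the walk consists of complete excursions, each an independent copy of the walk up to $\eta$. Excursion $j\ge0$ starts at $wY_j$ and takes place exactly when $wY_j>1$. Summing their lengths and their decreases gives
$$\mathbb E\eta_w=b\sum_j\Pr(wY_j>1),\qquad w-\mathbb E[wW_{\eta_w}]=a\sum_j\mathbb E[wY_j;\,wY_j>1].$$
Therefore
$$\Phi(w)=w-\mathbb E[wW_{\eta_w}]-(a/b)\,\mathbb E\eta_w.\tag{15}$$

For $w>1$, conditioning on the first factor in (15) gives $\mathbb E\Phi(wZ)=\Phi(w)+a/b$. Equation (15) also gives
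$$\mathbb E\Phi(Z)=1-\mathbb EW_\eta-(a/b)(b-1)=a/b.$$
By monotonicity, $\mathbb E\Phi(wZ)\le a/b$ for $w\le1$. Thus $\psi(w)=1-w+\Phi(w)$ satisfies $\psi(1)=0$ and $\mathbb E\psi(wZ)\le\psi(w)+a/b$ for all $w>0$. Consequently
$$\mathbb E\psi(\Lambda)\le(a/b)\,\mathbb EN.\tag{16}$$

We have $-\psi(w)\le w-1$ everywhere. For $w\ge1$, equation (15), Wald's identity and $a/b\le D_0$ also give $-\psi(w)\le\ln w+\Delta$.

Fix $w_0>1$ with $w_0-2\ge\ln w_0+\Delta$, and let $\theta(w)=d\ln(1+(w-1)/d)$. For large $d$ we have $\theta(w)\ge w-1-\zeta$ on $(0,w_0]$. In particular, $\theta(w_0)\ge\ln w_0+\Delta$. Since $\theta'(w)\ge1/w$ for $w\ge1$, we get $\theta(w)\ge\ln w+\Delta$ for all $w\ge w_0$. So $-\theta\le\psi+\zeta$ everywhere.

If $N=0$, then $\theta(\Lambda)=\psi(\Lambda)=0$. Hence $-\theta(\Lambda)\le\psi(\Lambda)+\zeta N$ in all cases, and (16) finishes the proof. □

### 6.2 The Reduction

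A *Label Cover* instance consists of a biregular bipartite graph with sides $\mathcal U,\mathcal V$ and a map $\varphi_{uv}:\Sigma\to\Sigma'$ for each edge. A labeling assigns an element of $\Sigma$ to each $u\in\mathcal U$. It *strongly satisfies* $v\in\mathcal V$ if the labels of all neighbors of $v$ have the same image. It *weakly satisfies* $v$ if those of two distinct neighbors do. We use Feige's theorem [4] in the form given in [3].

**THEOREM 6.2 (LABEL COVER).** *For every integer $d\ge2$ and every $\xi>0$, there are finite alphabets for which the following cases are NP-hard to distinguish, on instances where every $v\in\mathcal V$ has degree $d$: some labeling strongly satisfies all of $\mathcal V$, or no labeling weakly satisfies more than a fraction $\xi$ of $\mathcal V$.*

**PROOF OF THEOREM 2.2.** Choose a small rational $\zeta\in(0,1/4)$, then an integer $A\ge2/\zeta$ so large that $\ln(2A)+\Delta\le(1+\zeta/2)\ln A$. Take $d\ge2$ from Lemma 6.1, and put
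$$R=\lceil d(b/a)\ln A/\zeta\rceil,\qquad\xi=\zeta/R^2.$$
Take an instance from Theorem 6.2. By using disjoint copies, we may assume that $n=|\mathcal U|$ exceeds any required constant.

**Construction.** The filters are the pairs $(u,\sigma)\in\mathcal U\times\Sigma$. With probability $1-\zeta$, none is violated. Otherwise draw a uniform $v\in\mathcal V$ and a uniform function $\omega$ from $\Sigma'$ to the neighbors of $v$. The violated set is then
$$B(v,\omega)=\{(u,\sigma):u\text{ is adjacent to }v,\ \ \omega(\varphi_{uv}(\sigma))=u\}.$$
This table has polynomial size. Put $\tau=2\zeta/A$, and choose an integer $m$ within $1$ of $(1+\zeta)n\ln A/D_0$.

A labeling that strongly satisfies all of $\mathcal V$ selects $n$ filters, and every $B(v,\omega)$ contains exactly one of them. If some $B(v,\omega)$ is empty, we can therefore reject the Label Cover instance outright. Assume that none is empty.

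**Completeness.** Test the $n$ selected filters in turn. Move to the next filter when the product of the current filter's factors is at most $1/(2A)$. Output Fail if that product reaches $2nA/\zeta$. After the last filter, output Pass. By (1) and the maximal inequality, each kind of error has probability at most $\zeta/(2A)$. The total is at most $\tau/2$.

The times spent on satisfied filters are bounded by independent copies of a passage time whose law does not depend on $n$. Its mean is at most $(\ln(2A)+\Delta)/D_0$. The one violated filter, if present, takes $O(\ln n)$ questions on average. The law of large numbers and Markov's inequality give $\Pr(T>m)\le\tau/2$ for large $n$. Stopping after $m$ questions establishes case (i).

**Soundness.** Suppose that no labeling weakly satisfies more than a fraction $\xi$ of $\mathcal V$. Consider any strategy with $E\le\tau$. We claim that
$$\frac{\mathbb E_QT}n\ge\frac{(1-4\zeta)\ln(\zeta A/2)-1}{a/b+\zeta}.\tag{17}$$
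We may assume $\mathbb E_QT\le n(b/a)\ln A$, since otherwise (17) already holds. Below, probabilities refer to a run under $Q$ and an independent uniform $v$.

Let $N_v$ count the questions about filters $(u,\sigma)$ with $u$ adjacent to $v$. Biregularity gives $\mathbb EN_v=d\,\mathbb E_QT/n$, so $\Pr(N_v>R)\le\zeta$.

Say that $v$ has a *collision* if two of these questions concern different neighbors and have the same image $\varphi_{uv}(\sigma)$. Fix a run. Label each $u$ uniformly among the labels asked about at $u$, or arbitrarily if there are none. A vertex with a collision and $N_v\le R$ is weakly satisfied with probability at least $1/R^2$. Such vertices thus form a fraction at most $R^2\xi=\zeta$. It follows that $\Pr(\text{collision})\le2\zeta$.

For $j\in\Sigma'$, let $\Lambda_{v,j}$ be the product of the factors of the questions counted by $N_v$ that have image $j$. Define
$$L_v=\mathbb E_\omega\exp\big(y_T^{B(v,\omega)}\big),\qquad\widetilde L_v=\prod_{j\in\Sigma'}\Big(1+\frac{\Lambda_{v,j}-1}d\Big).$$
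If there is no collision, the questions with image $j$ all concern one neighbor $u$. Their filters are violated exactly when $\omega(j)=u$. These events are independent and have probability $1/d$, so in this case $L_v=\widetilde L_v$.

The error constraint and (1) give
$$Q(\text{Fail})\le\frac\tau{1-\zeta}\le\zeta,\qquad\mathbb E[L_v;\text{Pass}]\le\frac2A.$$
By Markov's inequality, the event that the run passes with $L_v>2/(\zeta A)$ has probability at most $\zeta$. Altogether, $\widetilde L_v\le2/(\zeta A)$ with probability at least $1-4\zeta$.

The running value of $\widetilde L_v$ is a martingale, so $\mathbb E\max(0,\ln\widetilde L_v)\le\mathbb E\widetilde L_v=1$. Hence
$$\mathbb E[-\ln\widetilde L_v]\ge(1-4\zeta)\ln(\zeta A/2)-1.$$
On the other hand, Lemma 6.1, applied to each $v$ and $j$, gives
$$\mathbb E[-\ln\widetilde L_v]\le\frac{a/b+\zeta}d\,\mathbb EN_v=(a/b+\zeta)\frac{\mathbb E_QT}n.$$
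This proves (17).

Finally, $C\ge(1-\zeta)\mathbb E_QT$. The resulting lower bound on $C/m$ tends to $bD_0/a=\rho$ as first $A\to\infty$ and then $\zeta\to0$. Suitable constants therefore give case (ii). □

## 7. OTHER FORMULATIONS

CrowdScreen allows each filter its own error rates. Our upper bound extends to that setting, with a constant that we do not claim is optimal. Write $D(p)=(1-2p)\ln\frac{1-p}p$, and let $\rho(p)$ be the value of $\rho$ for $e_0=e_1=p$.

**THEOREM 7.1 (UNEQUAL RATES).** *Fix rational numbers $0<p\le p'<1/2$. Suppose that each filter has known rational false positive and false negative rates in $[p,p']$. Then Theorem 2.1 holds with $\rho$ replaced by $\bar\rho=\rho(p')D(p)/D(p')$, where lists may randomly flip answers before using them.*

**PROOF.** A binary answer can be converted into one with any larger error rates below $1/2$, by flipping YES and NO with suitable probabilities. By data processing, both divergences of every filter are therefore at most $D(p)$. Also $|\ln Z|\le\ln\frac{1-p}p$. The proofs of Lemmas 4.1 and 4.2 use $D_0,D_1,\Delta$ only as upper bounds, so they hold with these values.

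Let our lists degrade all answers to the common rate $p'$. Section 3 then holds with the constants for that rate. Define $r$ using $\bar\rho$. In (13), $\rho$ becomes $\bar\rho$, and the term containing $C_2$ gains a factor $D(p)/D(p')\le\bar\rho$. The rest of that proof, and Section 5, are unchanged. □

## 8. RELATED WORK

The closest work lies in four areas.

**Crowdsourced filtering:** Our model and objective come from CrowdScreen [15]. Later papers relax its assumptions [16] and give faster single-filter algorithms [10]. We know of no earlier constant-factor guarantee for a conjunction of arbitrarily correlated noisy filters.

**Correlated tests with exact answers:** Ordering tests to find a violation quickly is min-sum set cover, whose approximation threshold is $4$ [5]. Ghuge, Moondra and Singh [7] study more general certification problems with correlations. In these models one answer settles a variable, so there is no evidence to accumulate or confirm.

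**Covering and search:** Convex allocation of effort with an exponential detection function is classical in search theory [18]. Barman, Fawzi and Fermé [1] and Dudycz et al. [3] match Poisson-type rounding bounds with hardness results for concave coverage, a nonadaptive maximization problem. We follow that pattern, and the set system and list decoding in Section 6.2 come from Feige's approach [4]. The new ingredients are the bounds for adaptive strategies that make both kinds of error, in Section 4 and in the soundness analysis.

**Active hypothesis testing:** Gan, Jia and Li [6] give greedy algorithms for general testing problems, with ratios that grow with the number of hypotheses. Golovin, Krause and Ray [8] give logarithmic guarantees for a related noisy identification problem. Kartik, Nayyar and Mitra [11] study fixed-horizon verification with at most one anomaly. Zhu et al. [20] determine the worst-case cost of noisy OR as the error vanishes. Our probes are Wald's tests [19] with the reset rule of Page [14], which also underlies quickest search [12]. The quantity $a/b$ and the overshoot correction behind $1/\rho$ are familiar in sequential analysis [13, 17]. To our knowledge, their role as an approximation threshold is new.

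## 9. CONCLUSION

For a known prior, common positive error rates and no prescribed cap, filtering with arbitrarily correlated filters has approximation threshold exactly $\rho$, unless P = NP. Two short lists achieve ratio $\rho+\varepsilon$ up to an additive constant, and constant-depth lookahead removes that constant. It remains open to find the sharp threshold for unequal rates, to minimize the maximum number of questions within the same factor, and to learn the prior from noisy answers.

## 10. REFERENCES

[1] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. In *STACS*, 2021.

[2] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.

[3] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat. Tight approximation for proportional approval voting. In *IJCAI*, 2020.

[4] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

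[5] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.

[6] K. Gan, S. Jia, and A. Li. Greedy approximation algorithms for active sequential hypothesis testing. arXiv:2103.04250, 2021.

[7] R. Ghuge, J. Moondra, and M. Singh. Stochastic function certification with correlations. arXiv:2604.02611, 2026.

[8] D. Golovin, A. Krause, and D. Ray. Near-optimal Bayesian active learning with noisy observations. In *NIPS*, 2010.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] B. Groz, E. Levin, I. Meilijson, and T. Milo. Filtering with the crowd: CrowdScreen revisited. In *ICDT*, 2016.

[11] D. Kartik, A. Nayyar, and U. Mitra. Testing for anomalies: Active strategies and non-asymptotic analysis. arXiv:2005.07696, 2020.

[12] L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis. Quickest search over multiple sequences. *IEEE Trans. Inf. Theory*, 57(8), 2011.

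[13] G. Lorden. Nearly-optimal sequential tests for finitely many parameter values. *Ann. Statist.*, 5(1), 1977.

[14] E. S. Page. Continuous inspection schemes. *Biometrika*, 41, 1954.

[15] A. Parameswaran, H. Garcia-Molina, H. Park, N. Polyzotis, A. Ramesh, and J. Widom. CrowdScreen: Algorithms for filtering data with humans. In *SIGMOD*, 2012.

[16] A. Parameswaran, S. Boyd, H. Garcia-Molina, A. Gupta, N. Polyzotis, and J. Widom. Optimal crowd-powered rating and filtering algorithms. *PVLDB*, 7(9), 2014.

[17] D. Siegmund. *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.

[18] L. D. Stone. *Theory of Optimal Search*. Academic Press, 1975.

[19] A. Wald. *Sequential Analysis*. Wiley, 1947.

[20] B. Zhu, Z. Wang, N. Ghaddar, J. Jiao, and L. Wang. Noisy computing of the OR and MAX functions. arXiv:2309.03986, 2023.
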